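# A Short Proof of the Second-Order Fritz John Conditions in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a local minimizer of a twice continuously differentiable program in $R^n$ with finitely many equality and inequality constraints, every critical direction admits Fritz John multipliers for which the Lagrangian has nonnegative curvature in that direction. We give a short proof of this theorem of Ben-Tal. The multipliers are the normalized residuals at a point of least violation in a small ball, centered a short step along the direction. Only compactness and Taylor's formula are used. The proof needs no implicit function theorem, no duality or separation theorem, and no separate treatment of degenerate constraints.

**Key Words.** Nonlinear programming, second-order necessary conditions, Fritz John multipliers, critical directions, penalty functions.

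## 1. Introduction

We consider the problem

$$
\begin{aligned}
\text{(NLP)}\quad &\min f^0(x),\qquad x\in R^n,\\
&\text{subject to } f^k(x)\le 0,\quad k\in I,\qquad h^j(x)=0,\quad j\in J,
\end{aligned}
$$

where $I=\{1,\dots,P\}$ and $J=\{1,\dots,m\}$ may be empty. Throughout, $x^*$ is a feasible point near which all the functions are twice continuously differentiable. By subtracting a constant from the objective, we arrange that $f^0(x^*)=0$.

Ben-Tal (Ref. 1, Theorem 3.2) showed that, if $x^*$ is a local minimizer, then each critical direction has its own Fritz John multipliers satisfying a second-order inequality. No constraint qualification is required. Our purpose is to prove this theorem from first principles. The complete argument consists of Lemma 2.1 and the proof of Theorem 3.1. Table 1 compares it with the original.

**Table 1.** Ingredients of the two proofs.

| Task | Ref. 1 | Present proof |
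|---|---|---|
| Inequalities | Improvement along parabolas, with several classes of indices | Squared residuals |
| Equalities | Implicit function theorem, with two implicit differentiations | Squared residuals |
| Dependent gradients $\nabla h^j(x^*)$ | Separate case | No separate case |
| Multipliers | Linear programming duality | Limit of normalized residuals |

Gradients are row vectors, a prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $s_+=\max(s,0)$. We also use the following notation.

(i) The *active indices* are
$$I^*=\{k\in I: f^k(x^*)=0\},\qquad I_0^*=\{0\}\cup I^*.$$

(ii) A vector $d$ is a *critical direction* if
$$\nabla f^k(x^*)d\le 0,\quad k\in I_0^*,\qquad \nabla h^j(x^*)d=0,\quad j\in J.$$
For such $d$, we put $\Lambda^*(d)=\{k\in I_0^*:\nabla f^k(x^*)d=0\}$.

(iii) The *normalized multipliers* form the compact set
$$S=\{\lambda=(y,\mu)\in R^{I_0^*}\times R^J:\ y\ge 0,\ |\lambda|=1\}.$$

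(iv) The *Lagrangian*, whose derivatives are always taken in $x$, is
$$L(x,\lambda)=\sum_{k\in I_0^*}y_kf^k(x)+\sum_{j\in J}\mu_jh^j(x).$$

The first-order part of the theorem is due to John (Ref. 2) and to Mangasarian and Fromovitz (Ref. 3). Second-order conditions with direction-dependent multipliers were also obtained by Levitin, Milyutin, and Osmolovskii (Ref. 4) and by Ioffe (Ref. 5). The usual proofs have two stages. An implicit function theorem or a Lyusternik-type estimate gives a primal condition or an exact penalty, and convex duality then produces the multipliers; see Refs. 6 and 7.

For the first-order rule, both stages can be avoided by the quadratic penalty method of McShane (Ref. 8). Other elementary first-order proofs appear in Refs. 9–11. Differentiating a penalty function twice also yields second-order conditions (Refs. 12 and 13), but these concern subspaces of directions and not the whole critical cone.

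Several of our ideas come from earlier work. Reading multipliers off the residuals is the device of Ref. 8. Shifting the objective so that the violation cannot vanish is the device of Clarke (Ref. 14). The test curves $x^*+td+\frac12t^2z$ are those of Ref. 1. The closest work in spirit is that of Gfrerer (Ref. 15) and of Benko and Mehlitz (Ref. 16), who localize variational arguments along a direction within a general theory of directional limiting normals.

What we have not found in the literature is the following way of combining these ideas. On every ball of radius $r$ near a local minimizer, wherever its center lies, some normalized Lagrangian is bounded below by $-Mr^2$. We apply this to the ball with center $x^*+td$ and radius $t^{3/2}$. That ball is small enough for the error to be $o(t^2)$, yet any given test curve lies in it at parameter $t$, once $t$ is small. A single passage to the limit then gives the first-order and second-order conditions together.

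## 2. Multipliers on Small Balls

**Lemma 2.1.** Let $x^*$ be a local minimizer of Problem (NLP). Then there are a neighborhood $N$ of $x^*$ and a constant $M$ with the following property. For every closed ball $B\subset N$ of radius $r>0$, there is $\lambda\in S$ such that

$$L(x,\lambda)\ge -Mr^2,\qquad\text{for all }x\in B.\tag{1}$$

**Proof.** Let $N$ be a closed ball about $x^*$, so small that the functions are twice continuously differentiable around $N$, the inactive constraints hold on $N$, and $f^0\ge0$ at the feasible points of $N$. Let $C$ bound the operator norm of $\nabla^2L$ on the compact set $N\times S$.

Given $B$, let $p$ minimize over $B$ the function

$$\phi(x)=\big(f^0(x)+r^2\big)_+^2+\sum_{k\in I^*}\big(f^k(x)\big)_+^2+\sum_{j\in J}\big(h^j(x)\big)^2.$$

This function is differentiable, since $(s_+)^2$ has derivative $2s_+$. Moreover, $\phi(p)>0$, for otherwise $p$ would be feasible with $f^0(p)\le-r^2$. Put $\rho=\sqrt{\phi(p)}$, and define $\lambda\in S$ by

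$$y_0=\frac{(f^0(p)+r^2)_+}{\rho},\qquad y_k=\frac{(f^k(p))_+}{\rho},\quad k\in I^*,\qquad \mu_j=\frac{h^j(p)}{\rho},\quad j\in J.$$

Since $s\,s_+=(s_+)^2$, we have $L(p,\lambda)+y_0r^2=\phi(p)/\rho>0$. Hence,

$$L(p,\lambda)\ge -r^2.\tag{2}$$

Let $x\in B$. The segment from $p$ to $x$ lies in $B$, and $\phi$ is smallest on it at $p$. Hence,

$$\nabla L(p,\lambda)(x-p)=\frac{1}{2\rho}\nabla\phi(p)(x-p)\ge0.\tag{3}$$

By Taylor's formula at $p$, together with (2), (3), and $|x-p|\le2r$,

$$L(x,\lambda)\ge L(p,\lambda)+\nabla L(p,\lambda)(x-p)-\tfrac12C|x-p|^2\ge-(1+2C)r^2.$$

Thus, (1) holds with $M=1+2C$. □

The following example shows that the order $r^2$ cannot be improved, and why the balls must be moved away from $x^*$.

**Example 2.1.** Consider the problem

$$\min\ -x_1^2-x_2^2,\qquad\text{subject to}\quad 2x_1x_2=0,\quad x_1^2-x_2^2=0,$$

whose only feasible point is $x^*=0$. At $x=r(\cos\theta,\sin\theta)'$,

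$$L(x,\lambda)=r^2(-y_0+\mu_1\sin2\theta+\mu_2\cos2\theta).$$

For every $\lambda\in S$, the minimum over $\theta$ is $-r^2(y_0+|\mu|)\le-r^2$. So, on balls centered at $x^*$, the error in (1) is as large as the second-order terms that we wish to detect. The same computation shows that no single $\lambda$ gives nonnegative curvature in all directions, although every direction is critical.

## 3. Necessary Conditions for Problem (NLP)

The main result is Theorem 3.2 of Ref. 1, with the multipliers scaled to unit length.

**Theorem 3.1.** *Dual Necessary Conditions.* Let $x^*$ be a local minimizer of Problem (NLP), with functions twice continuously differentiable near $x^*$. Then, for each critical direction $d$, there is $\lambda=(y,\mu)\in S$ such that

$$\nabla L(x^*,\lambda)=0,\tag{4}$$

$$y_k\nabla f^k(x^*)d=0,\qquad k\in I_0^*,\tag{5}$$

$$d'\nabla^2L(x^*,\lambda)d\ge0.\tag{6}$$

**Proof.** For small $t>0$, the closed ball $B_t$ with center $x^*+td$ and radius $t^{3/2}$ lies in $N$. Lemma 2.1 gives $\lambda_t\in S$ with

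$$L(x,\lambda_t)\ge-Mt^3,\qquad x\in B_t.\tag{7}$$

Since $S$ is compact, $\lambda_t\to\lambda\in S$ along some sequence $t\downarrow0$.

Now fix any $z\in R^n$. For small $t$, the point $x^*+td+\frac12t^2z$ belongs to $B_t$. We substitute it in (7) and expand at $x^*$, where $L$ vanishes:

$$-Mt^3\le t\,\nabla L(x^*,\lambda_t)d+\tfrac12t^2\big[\nabla L(x^*,\lambda_t)z+d'\nabla^2L(x^*,\lambda_t)d\big]+o(t^2).\tag{8}$$

The remainder is $o(t^2)$ because it combines the Taylor remainders of finitely many fixed functions, with coefficients bounded by one. The first term on the right is nonpositive, because $d$ is critical and $\lambda_t\in S$. Dropping it, dividing by $\frac12t^2$, and passing to the limit along the sequence, we obtain

$$\nabla L(x^*,\lambda)z+d'\nabla^2L(x^*,\lambda)d\ge0.\tag{9}$$

The vector $\lambda$ was chosen before $z$, so (9) holds for every $z\in R^n$. An affine function that is nonnegative on $R^n$ has zero slope and a nonnegative constant term. These two facts are (4) and (6). Finally, (4) gives

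$$0=\nabla L(x^*,\lambda)d=\sum_{k\in I_0^*}y_k\nabla f^k(x^*)d.$$

No term of this sum is positive, so (5) follows. □

No first-order multiplier rule was used. On the contrary, the case $d=0$ proves the rule of Refs. 2 and 3. The primal condition (Ref. 1, Theorem 3.1), from which the dual one was originally derived, is now a direct consequence.

**Corollary 3.1.** *Primal Necessary Condition.* Under the assumptions of Theorem 3.1, suppose also that the gradients $\nabla h^j(x^*)$, $j\in J$, are linearly independent. Then, for each critical direction $d$, the following system has no solution $z$:

$$\nabla f^k(x^*)z+d'\nabla^2f^k(x^*)d<0,\qquad k\in\Lambda^*(d),\tag{10}$$

$$\nabla h^j(x^*)z+d'\nabla^2h^j(x^*)d=0,\qquad j\in J.\tag{11}$$

**Proof.** Take $\lambda=(y,\mu)$ from Theorem 3.1. By (4) and the linear independence, $y\ne0$. By (5), $y_k=0$ for $k\notin\Lambda^*(d)$. If $z$ solved the system, then adding (10) and (11) with weights $y_k$ and $\mu_j$ would contradict (9). □

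**Remark 3.1.** The same proof works if the functions are merely differentiable near $x^*$, with gradients differentiable at $x^*$. Indeed, (2) and (3) use only first derivatives. On $B_t$, we have

$$\nabla L(x,\lambda)=\nabla L(x^*,\lambda)+O(t),$$

uniformly for $\lambda\in S$. The mean-value theorem, with (2) and (3), therefore gives (7) with $-O(t^{5/2})$ in place of $-Mt^3$. This is still $o(t^2)$, and the expansion in (8) remains valid by Peano's form of Taylor's formula. For other second-order conditions under reduced smoothness, see Ref. 17.

## 4. Sufficient Conditions

For completeness, we include the matching sufficient conditions (Ref. 1, Theorems 4.1 and 4.2). The arguments here are the standard ones, essentially as in Ref. 1, and nothing above depends on them.

**Theorem 4.1.** *Dual Sufficient Conditions.* Let $x^*$ be feasible, with functions twice continuously differentiable near $x^*$. Suppose that, for each critical direction $d\neq0$, some $\lambda\in S$ satisfies (4) and

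$$d'\nabla^2L(x^*,\lambda)d>0.\tag{12}$$

Then $x^*$ is a strict local minimizer of Problem (NLP).

**Proof.** Otherwise, there are feasible points $x_i=x^*+t_id_i$ with $f^0(x_i)\le0$, $t_i\downarrow0$, and $|d_i|=1$. We may assume that $d_i\to d$. Dividing the relations $f^k(x_i)\le0$, $k\in I_0^*$, and $h^j(x_i)=0$, $j\in J$, by $t_i$ and passing to the limit shows that $d$ is critical. For the corresponding $\lambda$,

$$0\ge L(x_i,\lambda)=\tfrac12t_i^2\,d'\nabla^2L(x^*,\lambda)d+o(t_i^2),$$

which contradicts (12). □

**Corollary 4.1.** *Primal Sufficient Condition.* Let $x^*$ be feasible, with functions twice continuously differentiable near $x^*$. Suppose that, for each critical direction $d\ne0$, the system (10), (11), with $\le$ in place of $<$, has no solution $z$. Then $x^*$ is a strict local minimizer of Problem (NLP).

**Proof.** We use Farkas' lemma in the following form (Ref. 18, Section 7.3): if the system $Az\le a$, $Ez=b$ has no solution, then there are $y\ge0$ and $\mu$ with

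$$y'A+\mu'E=0,\qquad y'a+\mu'b<0.$$

Apply it to the given system, set $y_k=0$ for $k\in I_0^*\setminus\Lambda^*(d)$, and normalize the nonzero vector $(y,\mu)$. The result satisfies (4) and (12), so Theorem 4.1 applies. □
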